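# On-Device $k$-Clustering of Public-Private Data with Messages of Optimal Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the on-device public-private model of Epasto, Esfandiari and Mirrokni, a device clusters the items in its social neighborhood using short messages prepared from public data alone. Their algorithm has approximation ratio $O(\alpha|E_u|)$, where $\alpha$ is the ratio of an offline algorithm and $|E_u|$ is the number of private contacts. We remove the dependence on $|E_u|$.

Suppose there are at most $N$ users and $N$ items, the items lie in an arbitrary metric, and centers are chosen among the items. For every fixed finite norm $\rho\ge1$ we give a randomized algorithm with ratio $(1+\epsilon)\alpha$. It succeeds with high probability for any private data chosen independently of its coins. For $k$-median and $k$-means its messages have $O(k\epsilon^{-2}\log^2N)$ bits.

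We also prove that, for small $\epsilon$ and $N\ge(k/\epsilon)^5$, our message size is within a constant factor of the least that permits a $(1+\epsilon)$-approximation. This holds for every fixed finite $\rho$ and for arbitrary encodings.

## 1 INTRODUCTION

A phone holds information that its owner may want to use without handing it over, and the contact list is a prime example. Suppose a user asks for $k$ locations that summarize the places visited by her friends and by their friends. The service knows the public check-ins and the public friendships. Some of her friendships, however, are known only to her phone.

Epasto, Esfandiari and Mirrokni [14] proposed the *on-device public-private* model for such tasks. A central machine sends each user a short message computed from public data. Each device collects the messages of its private contacts and finishes the computation alone.

The difficulty is that the neighborhoods of two contacts overlap. When their summaries are added, an item may be counted once per contact, and the central machine cannot correct this because it does not know which summaries will meet. For this reason the clustering theorem of [14, Theorem 8], with messages of size $\tilde O(k)$, gives user $u$ only an $O(\alpha|E_u|)$-approximation. The de-duplication heuristic in that paper does not improve the worst case, and we know of no later improvement.

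In this paper we show that overlaps cost nothing, either in accuracy or in message size. Let $N$ bound the numbers of users and items, and let centers be items. For every fixed norm $\rho\in[1,\infty)$ we prove two results, stated formally in Section 3.1.

* A randomized algorithm achieves ratio $(1+\epsilon)\alpha$ for any number of private contacts, provided the private data does not depend on its coins. For constant $\epsilon$ a message holds $O(k\log N)$ items. For fixed $k$, $\epsilon$ and neighborhood radius, preprocessing takes near-linear time, whereas [14] runs a separate search from every node.
* For small $\epsilon$ and $N\ge(k/\epsilon)^5$, every $(1+\epsilon)$-approximation needs messages as long as ours, in bits and up to a constant factor. This holds even with one contact and no overlap.

The algorithm gives each item a score that measures how sparse the data is around it. Scores can only fall when a set grows, so each contact already samples its items at a rate high enough for every union containing them. All samples use the same random values. The device can therefore recover the exact inclusion probability of an item by taking the largest rate reported for it. In the lower bound, the device's private items force every good clustering to reveal a chosen part of the public data.

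Section 2 recalls the model. Section 3 contains the algorithm and the lower bound. Section 4 discusses earlier work and the ideas we borrow, and Section 5 concludes.

## 2 ON-DEVICE PUBLIC-PRIVATE MODEL

**Public and private data.** The public graph $G=(V,E)$ is undirected, with $n$ nodes and $m$ edges. Node $u$ also has a private star $G_u$, whose edges $E_u$ join $u$ to its private contacts $V_u$. It owns public items $S_u^P$ and private items $S_u^V$, both subsets of a universe $\mathcal S$.

**The communication protocol.** The central machine sees only $G$ and the sets $S_v^P$. It sends one message $\sigma_v$ to each node $v$. Device $u$ obtains $\sigma_v$ from every $v\in V_u$. It computes its output from these messages, from $\sigma_u$, and from its own data.

**Guarantees.** Messages depend only on public data and on the coins of the central machine, and nothing is sent back. We use this protocol unchanged, so the deterministic privacy guarantee of [14] continues to hold. Randomness affects only accuracy.

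## 3 ALGORITHMIC RESULTS FOR ON-DEVICE CLUSTERING

### 3.1 Problem addressed and main results

The items are the points of a finite metric space $(\mathcal S,\mathrm{dist})$, and $N\ge\max\{|\mathcal S|,n,2\}$ is known. Items have names of $O(\log N)$ bits, and the distance between two named items can be evaluated in unit time.

Let $A_v^j$ be the union of $S_{v'}^P$ over the nodes $v'$ within $j$ hops of $v$ in $G$. Given a radius $1\le d\le n$, the set visible to $u$ is
$$S_u^d(G\cup G_u)=S_u^V\cup A_u^d\cup\bigcup_{v\in V_u}A_v^{d-1}.\tag{1}$$
Each item counts once, however many of these sets contain it.

**$k$-Clustering.** Fix $\rho\in[1,\infty)$. Throughout, hidden constants and degrees of polynomials depend only on $\rho$. For a set $W$ with weights $w$, let
$$\mathrm{cost}(W,C)=\sum_{x\in W}w(x)\,\mathrm{dist}(x,C)^\rho .$$
Ordinary sets have unit weights. A *solution* is a nonempty $C\subseteq\mathcal S$ with $|C|\le k$, and $\mathrm{opt}(W)$ is the least cost of a solution. As in [14], approximation ratios refer to $\mathrm{cost}^{1/\rho}$. The cases $\rho=1$ and $\rho=2$ are $k$-median and $k$-means.

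A weighted set $W$ is an *$\eta$-coreset* of $U$ if $|\mathrm{cost}(W,C)-\mathrm{cost}(U,C)|\le\eta\,\mathrm{cost}(U,C)$ for every solution $C$. We write *Alg* for any $\alpha$-approximation algorithm for weighted sets. Finally, let
$$\Phi=\begin{cases}\epsilon^{-2}&\text{if }\rho\le2,\\ \min\{k^{1-2/\rho}\epsilon^{-2},\ \epsilon^{-\rho}\}&\text{if }\rho>2.\end{cases}$$

**Theorem 1.** *Let $\epsilon\in(0,1)$. There is a randomized on-device algorithm whose messages consist of $O(k\Phi\log N)$ weighted items, or $O(k\Phi\log^2N)$ bits, with the following guarantee. For any public and private data chosen independently of its coins, with probability at least $1-1/N$, every device $u$ obtains an $(\epsilon/3)$-coreset of $S_u^d(G\cup G_u)$ and outputs a $(1+\epsilon)\alpha$-approximate $k$-clustering of that set.*

*The preprocessing time is $\big(n+m+\sum_v|S_v^P|\big)\cdot\mathrm{poly}(k,d,1/\epsilon,\log N)$. A query sorts $O(|S_u^V|+(|E_u|+1)k\Phi\log N)$ weighted items and calls Alg once on at most that many.*

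**Theorem 2.** *There is $\epsilon_0=\epsilon_0(\rho)>0$ such that the following holds for all $k\ge1$, $0<\epsilon\le\epsilon_0$ and $N\ge(k/\epsilon)^5$. On some metric with at most $N$ items, every on-device algorithm that outputs a $(1+\epsilon)$-approximate $k$-clustering with probability at least $2/3$ on every input needs messages of $\Omega(k\Phi\log^2N)$ bits. This holds with two users, disjoint item sets, a metric known to all, shared randomness and unlimited computation.*

Exhaustive search has $\alpha=1$. Hence, in the range of Theorem 2 and with no limit on device time, the optimal message size for ratio $1+\epsilon$ is $\Theta(k\Phi\log^2N)$ bits.

**Two related cases.** If centers may lie in a larger ambient space, moving each center to its nearest visible item at most doubles every distance. Theorem 1 then gives ratio $2(1+\epsilon)\alpha$.

For $\rho=\infty$, repeated items are harmless and a standard argument suffices. The $k$ points chosen by farthest-point traversal [17] cover a set within twice its optimal radius. Sending these points for each $A_v^j$, and running *Alg* on their union with $S_u^V$, gives ratio $\alpha+2$.

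### 3.2 A monotone score

We use a version of the radii of Mettu and Plaxton [23]; see also [1]. Let $\mathrm{Ball}(x,r)$ be the closed ball. For a nonempty weighted set $W$, a price $f>0$ and $x\in\mathcal S$, define
$$r_{W,f}(x)=\min\{r\ge0:\ r^\rho\,w(W\cap\mathrm{Ball}(x,r))\ge f\},\qquad s_{W,f}(x)=r_{W,f}(x)^\rho/f.$$
The minimum exists by right-continuity, and it is positive. Dropping subscripts, we have three basic facts.

* **(F1)** $\mathrm{Ball}(x,r(x))$ has weight at least $1/s(x)$. Every ball around $x$ of smaller radius has weight at most $1/s(x)$, as one sees by letting the radius increase to $r(x)$.
* **(F2)** $r(x)\le r(y)+\mathrm{dist}(x,y)$, because the ball of that radius around $x$ contains $\mathrm{Ball}(y,r(y))$.
* **(F3)** Adding points to $W$ does not increase $r$. Raising $f$ to $f'$ does not decrease $r$. It also does not increase $s$, because the radius $(f'/f)^{1/\rho}r(x)$ is feasible at price $f'$.

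For a set $U$ with $|U|>k$, put $f_U=\mathrm{opt}(U)/k>0$, $r_U=r_{U,f_U}$ and $s_U=s_{U,f_U}$. If $|U|\le k$, put $s_U\equiv1$. We call $s_U(x)$ the *score* of $x$ in $U$.

**Lemma 3.** *If $x\in A\subseteq U$, then $s_U(x)\le s_A(x)$. Moreover, $\sum_{x\in U}s_U(x)\le2^{\rho+2}k$.*

*Proof.* Both claims are trivial if $|U|\le k$, so assume $|U|>k$. For $x\in U$ the radius $f_U^{1/\rho}$ is feasible, so $s_U(x)\le1$. This proves the first claim when $|A|\le k$. Otherwise it follows from $f_A\le f_U$ and (F3).

Let $P$ be a cluster of an optimal solution for $U$, with center $c$, and let $a$ be the average of $\mathrm{dist}(y,c)^\rho$ over $P$. At least half of $P$ lies within $(2a)^{1/\rho}$ of $c$. So for $x\in P$ the radius
$$\max\{\mathrm{dist}(x,c)+(2a)^{1/\rho},\ (2f_U/|P|)^{1/\rho}\}$$
is feasible, and
$$r_U(x)^\rho\le2^{\rho-1}\big(\mathrm{dist}(x,c)^\rho+2a\big)+2f_U/|P|.$$
Summing over $U$ gives at most $3\cdot2^{\rho-1}\mathrm{opt}(U)+2kf_U\le2^{\rho+2}kf_U$. ∎

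The next lemma is the greedy selection of [23]. We use it only in the analysis.

**Lemma 4.** *Let $|U|>k$ and $r=r_U$. There are a set $Z\subseteq U$ and a map $b:U\to Z$ such that, for all $x\in U$,*
$$\mathrm{dist}(x,b(x))\le2r(x)\quad\text{and}\quad r(b(x))\le2r(x).$$
*For each $z\in Z$, the part $U_z=b^{-1}(z)$ contains $D_z=U\cap\mathrm{Ball}(z,r(z))$. If $P$ is $U_z$ or $D_z$, then $s_U(y)\ge2^{-\rho}/|P|$ for all $y\in P$.*

*Proof.* Scan $U$ in nondecreasing order of $r$. Add $x$ to $Z$ unless some $z$ already in $Z$ has $\mathrm{dist}(x,z)\le2r(x)$; in that case call one such $z$ the blocker of $x$. If $z'$ joins $Z$ after $z$, then $\mathrm{dist}(z,z')>2r(z')\ge r(z)+r(z')$. So the sets $D_z$ are disjoint.

Every $y\in D_z$ has $r(y)\ge r(z)/2$. Otherwise $y$ is scanned before $z$. Then $y$ or its blocker is in $Z$ and lies within $r(z)+2r(y)<2r(z)$ of $z$, so $z$ would have been blocked.

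Set $b(y)=z$ on $D_z$, and map every other point to its blocker. The two inequalities hold in both cases. Finally, for $y\in P$, (F1) gives $s_U(y)\ge2^{-\rho}s_U(z)\ge2^{-\rho}/|D_z|\ge2^{-\rho}/|P|$. ∎

### 3.3 General algorithmic approach

Let $M=c\,\Phi\ln N$, where $c=c(\rho)$ is a large constant. A *rate* on $A$ is a function $p:A\to(0,1]$. It is *adequate* for $A$ if $p(x)\ge\min\{1,Ms_A(x)\}$ for all $x\in A$. Let $h$ assign independent uniform values in $[0,1]$ to the items, and define
$$\mathrm{sketch}(A,p,h)=\{(x,p(x)):x\in A,\ h(x)\le p(x)\}.$$
We also regard this as a weighted set, in which $x$ has weight $1/p(x)$.

Sketches are combined by the maximum rule of coordinated sampling [8, 10]. Lemma 3 is what makes the combined rate adequate.

**Lemma 5.** *Let $p_i$ be adequate for $A_i$, let $U=\bigcup_iA_i$, and let $p(x)=\max\{p_i(x):x\in A_i\}$. Then $p$ is adequate for $U$. Moreover, $\mathrm{sketch}(U,p,h)$ is obtained from the sketches $\mathrm{sketch}(A_i,p_i,h)$ by keeping each item once, with the largest rate listed for it.*

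*Proof.* For $x\in A_i$, Lemma 3 gives $p(x)\ge\min\{1,Ms_{A_i}(x)\}\ge\min\{1,Ms_U(x)\}$. If $h(x)>p(x)$, no sketch lists $x$. If $h(x)\le p(x)$, a set attaining the maximum lists $x$ with rate $p(x)$, and no set lists a larger rate. ∎

**Algorithm 1: On-device $k$-clustering.**

*Preprocessing on the central machine.*

1. For every $v$ and $j\in\{d-1,d\}$, choose a rate $p_v^j$ that is adequate for $A_v^j$, has sum $O(Mk)$, and is independent of $h$.
2. Compute $I_v^j=\mathrm{sketch}(A_v^j,p_v^j,h)$ and send $\sigma_v=(I_v^{d-1},I_v^d)$.

*Query on the device of $u$.*

3. List the pairs in $I_u^d$, the pairs in $I_v^{d-1}$ for $v\in V_u$, and the pairs $(x,1)$ for $x\in S_u^V$.
4. Keep each item once, with its largest rate $p$, and give it weight $1/p$.
5. Run *Alg* on this weighted set.

An item of rate $1$ is kept whatever its value under $h$, so the device never needs $h$. Rates as in line 1 exist by Lemma 3. Section 3.5 shows how to find them quickly.

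### 3.4 Accuracy of the sketch

**Lemma 6.** *Let $p$ be a fixed rate that is adequate for $U$. With probability at least $1-N^{-10}$, the weighted set $W=\mathrm{sketch}(U,p,h)$ is an $(\epsilon/3)$-coreset of $U$.*

*Proof.* If $|U|\le k$, then $p\equiv1$ and $W=U$. Otherwise write $r=r_U$ and $s=s_U$, and apply Lemma 4.

*Concentration.* Let $\xi_x=\mathbf 1[h(x)\le p(x)]/p(x)-1$. These variables are independent and have mean zero. Either $p(x)=1$ and $\xi_x=0$, or $p(x)\ge Ms(x)$. In both cases $|\xi_x|$ and $\mathrm{Var}\,\xi_x$ are at most $1/(Ms(x))$. So if numbers $a_x$ satisfy $|a_x|\le\beta s(x)$ and $\sum_xa_x^2/s(x)\le\nu$, Bernstein's inequality gives
$$\Pr\Big[\Big|\sum_xa_x\xi_x\Big|>t\Big]\le2\exp\Big(-\frac{Mt^2}{2\nu+\beta t}\Big).\tag{2}$$

In particular, let $P\subseteq U$ and $n_P\ge|P|$, and suppose $s(y)\ge2^{-\rho}/n_P$ on $P$. Take $a$ to be the indicator of $P$, with $\beta=2^\rho n_P$ and $\nu=2^\rho n_P^2$. For $0<\eta\le1$ we get
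$$\Pr\big[\,\big|w(W\cap P)-|P|\big|>\eta\,n_P\big]\le2\exp\big(-M\eta^2/(3\cdot2^\rho)\big).\tag{3}$$

Now let $\eta=\epsilon/c'$, where the constant $c'\ge2$ is chosen at the end. Let $\mathcal E$ be the event that $|\sum_{x\in U_z}\xi_x|\le\eta|U_z|$ for all $z\in Z$. By Lemma 4 and (3), $\mathcal E$ fails with probability at most $2N\exp(-\Omega(M\eta^2))$.

*Splitting the error.* Fix a solution $C$ and let $Q=\mathrm{cost}(U,C)\ge kf_U$. For $x\in U$ define
$$\delta_x=\mathrm{dist}(x,b(x)),\qquad\tau_x=\mathrm{dist}(b(x),C),$$
$$\mu_x=\max\{\mathrm{dist}(x,C),\tau_x\},\qquad\ell_x=(s(x)Q/k)^{1/\rho}.$$
Then $r(x)\le\ell_x$ and $\delta_x\le2\ell_x$. Lemma 3 and the bound $\mu_x\le\mathrm{dist}(x,C)+2\ell_x$ give
$$\sum_x\ell_x^\rho=O(Q),\qquad\sum_x\tau_x^\rho\le\sum_x\mu_x^\rho=O(Q).\tag{4}$$

Let $e_x=\mathrm{dist}(x,C)^\rho-\tau_x^\rho$. By the mean value theorem, $|e_x|\le\rho\,\delta_x\mu_x^{\rho-1}$. Call $x$ *far* if $\delta_x\le\eta\mu_x$, and *near* otherwise. Then
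$$\mathrm{cost}(W,C)-Q=\sum_x\tau_x^\rho\xi_x+\sum_{x\text{ far}}e_x\xi_x+\sum_{x\text{ near}}e_x\xi_x.\tag{5}$$

*The first two sums.* The value $\tau_x$ is constant on each part $U_z$. On $\mathcal E$, the first sum therefore has absolute value at most $\eta\sum_x\tau_x^\rho=O(\eta Q)$.

A far point has $\mu_x\le\tau_x+\delta_x\le\tau_x+\mu_x/2$, so $|e_x|\le\rho2^\rho\eta\,\tau_x^\rho$. Also $|\xi_x|\le\xi_x+2$. On $\mathcal E$, the second sum thus has absolute value at most
$$\rho2^\rho\eta\sum_{x\in U}\tau_x^\rho(\xi_x+2)\le3\rho2^\rho\eta\sum_{x\in U}\tau_x^\rho=O(\eta Q).$$

*The third sum.* By (F1), at least $1/s(x)$ points of $U$ lie within $r(x)$ of $x$. Their total cost is at most $Q$, so one of them is within $(s(x)Q)^{1/\rho}=k^{1/\rho}\ell_x$ of $C$. Hence
$$\mu_x\le k^{1/\rho}\ell_x+r(x)+\delta_x\le4k^{1/\rho}\ell_x.$$
A near point also has $\mu_x<2\ell_x/\eta$. Put $R=\min\{k^{1/\rho},1/\eta\}\ge1$ and $\kappa=\max\{0,\rho-2\}$. Every near point then has $\mu_x\le4R\ell_x$. Consequently
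$$|e_x|=O(R^{\rho-1}Q/k)\,s(x),\qquad\frac{e_x^2}{s(x)}=O(Q/k)\,\ell_x^{2-\rho}\mu_x^{2\rho-2}.$$

If $\rho\le2$, then $\ell_x^{2-\rho}\mu_x^{2\rho-2}\le\ell_x^\rho+\mu_x^\rho$. If $\rho>2$, the same product is at most $(4R)^{\rho-2}\mu_x^\rho$. By (4), we may apply (2) to the near points with
$$\beta=O(R^{\rho-1}Q/k),\qquad\nu=O(R^\kappa Q^2/k),\qquad t=\eta Q.$$
Since $\eta R\le1$, we have $\beta t=O(R^\kappa Q^2/k)$. So the third sum exceeds $\eta Q$ in absolute value with probability at most $2\exp(-\Omega(Mk\eta^2/R^\kappa))$.

*Choosing the constants.* None of the hidden constants depends on $c$ or $c'$. Choose $c'$ so that the three bounds for (5) add up to at most $\epsilon Q/3$. We have $R^\kappa/\eta^2\le(c')^{2+\kappa}\Phi$, and there are at most $N^k$ solutions. For large $c$, a union bound over the solutions and the event $\mathcal E$ gives failure probability at most $N^{-10}$. ∎

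### 3.5 Near-linear preprocessing

The sets $A_v^j$ can have quadratic total size, so we propagate sketches along the edges instead. The rates must be lowered after each union, and we first show that suitable rates can be computed from a sketch.

We use a deterministic algorithm that returns a solution of cost at most $\alpha_0\,\mathrm{opt}(W)$, with $\alpha_0=O(1)$. For integer weights at most $2N$, it runs in time $\mathrm{poly}(|W|,\log N)$. Local search with centers restricted to $W$ has these properties [18].

Given a weighted set $W$, define a function $q_W$ as follows. If $|W|\le k$, let $q_W\equiv1$. Otherwise compute a solution $C$ with this algorithm and put $f=\mathrm{cost}(W,C)/(2\alpha_0k)$. Let $q_W(x)$ be the smallest number in $\{2^{-i}:0\le i\le\lceil\log_2N\rceil\}$ that is at least $\min\{1,4^\rho Ms_{W,f}(x)\}$. Each value $q_W(x)$ can be computed by sorting the distances from $x$ to $W$.

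**Lemma 7.** *Let $p$ be a fixed rate that is adequate for $U$, and let $W=\mathrm{sketch}(U,p,h)$. With probability at least $1-2N^{-10}$, the rate $q_W$ is adequate for $U$ and $\sum_{x\in U}q_W(x)\le c_1Mk$. Here $c_1\ge1$ depends only on $\rho$.*

*Proof.* The case $|U|\le k$ is immediate. Otherwise write $r=r_U$ and $s=s_U$.

For $x\in U$, let $P_x=U\cap\mathrm{Ball}(x,r(x)/4)$. By (F1), $|P_x|\le1/s(x)$. By (F2), $s(y)\ge2^{-\rho}s(x)$ on $P_x$. Apply (3) with $\eta=1/2$ to each $P_x$, with $n_P=1/s(x)$, and to each $D_z$, with $n_P=|D_z|$. Together with Lemma 6, this shows that with the stated probability $W$ is a $(1/3)$-coreset and
$$w(W\cap P_x)\le\frac{3}{2s(x)},\qquad w(W\cap D_z)\ge\frac{|D_z|}{2}\qquad\text{for all }x\in U,\ z\in Z.$$

The first inequality gives $(r(x)/4)^\rho\,w(W\cap P_x)<f_U$. For $z=b(x)$, the set $D_z$ lies in $\mathrm{Ball}(x,4r(x))$, and
$$(4r(x))^\rho\,w(W\cap D_z)\ge\frac{4^\rho f_U\,s(x)}{2s(z)}\ge2^{\rho-1}f_U\ge f_U.$$
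Therefore $r(x)/4\le r_{W,f_U}(x)\le4r(x)$.

The coreset property implies $\mathrm{opt}(W)>0$, so $|W|>k$. It also gives $f_U/(3\alpha_0)\le f\le f_U$. By (F3),
$$4^{-\rho}s(x)\le s_{W,f}(x)\le3\alpha_04^\rho s(x).$$
The left inequality makes $q_W$ adequate. The right one gives $q_W(x)\le O(Ms(x))+1/N$, and Lemma 3 bounds the sum. ∎

Lemma 6 requires the rate to be independent of $h$. We therefore never thin a sketch with a rate computed from that same sketch.

*Proof of Theorem 1.* We have $A_v^0=S_v^P$, and $A_v^j$ is the union of $A_{v'}^{j-1}$ over $v'=v$ and the public neighbors $v'$ of $v$. Expand each of these unions into a balanced binary tree, ignoring empty sets. This gives a circuit whose sources are single items and whose other gates are unions of two earlier gates. It has at most $2\sum_v|S_v^P|+2dm\le N^4$ gates, and its depth is $\Lambda\le(d+1)\lceil\log_2N\rceil<N^2$. Let $U_\gamma$ be the set computed at gate $\gamma$.

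*The construction.* Draw independent functions $h_1,\dots,h_{\Lambda+1}$. A gate $\gamma$ of depth $j$ has a rate $p_\gamma$ on $U_\gamma$ that depends only on $h_1,\dots,h_j$. The rate is implicit: the gate stores only $\mathrm{sketch}(U_\gamma,p_\gamma,h_i)$ for $j<i\le\Lambda+1$. Sources have depth $0$ and rate $1$. A gate of depth $j\ge1$ is processed in three steps.

1. Let $\bar p$ be the maximum of the rates of its two inputs. For every $i\ge j$, compute $\mathrm{sketch}(U_\gamma,\bar p,h_i)$ by the rule of Lemma 5.
2. Let $W$ be the sketch with $i=j$, and define $p_\gamma=\min\{\bar p,q_W\}$.
3. For every $i>j$, evaluate $p_\gamma$ on the items of the $i$-th sketch, and keep those with $h_i(x)\le p_\gamma(x)$.

Since $p_\gamma\le\bar p$, step 3 produces exactly $\mathrm{sketch}(U_\gamma,p_\gamma,h_i)$. In Algorithm 1 we take $h=h_{\Lambda+1}$ and use the gates that compute $A_v^{d-1}$ and $A_v^d$.

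*Correctness.* Call $\gamma$ *good* if $p_\gamma$ is adequate for $U_\gamma$ and has sum at most $c_1Mk$. Sources are good.

For a gate of depth $j$, condition on any $h_1,\dots,h_{j-1}$ for which both inputs are good. Then $\bar p$ is fixed and adequate, and $h_j$ is independent of it. The minimum of two adequate rates is adequate. By Lemma 7, the gate is therefore good except with probability $2N^{-10}$.

Next condition on any $h_1,\dots,h_j$ for which the gate is good. By a Chernoff bound, each of its stored sketches has at most $2c_1Mk$ items, except with probability $e^{-c_1Mk/3}\le N^{-10}$.

Finally, condition on any $h_1,\dots,h_\Lambda$ for which all gates are good. The rate $1$ is adequate for $S_u^V$. By (1) and Lemma 5, device $u$ computes a sketch of its visible set under a fixed adequate rate. By Lemma 6, this is an $(\epsilon/3)$-coreset except with probability $N^{-10}$. On such a coreset, *Alg* achieves ratio at most
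$$\alpha\Big(\frac{1+\epsilon/3}{1-\epsilon/3}\Big)^{1/\rho}\le(1+\epsilon)\alpha.$$
The total failure probability is at most $2N^{-6}+N^{-4}+N^{-9}\le1/N$.

*Resources.* If a stored sketch exceeds $2c_1Mk$ items, the central machine stops and sends empty messages. This event was counted above, and the resource bounds now hold in the worst case. Every rate is a power of two and at least $1/(2N)$. So $O(\log N)$ bits suffice for each stored pair and for each value $h_i(x)$. Each gate takes time $\mathrm{poly}(Mk,\Lambda)$. The query bound follows from lines 3–5 of Algorithm 1. ∎

### 3.6 Hardness results

We now prove Theorem 2. The geometry follows the coreset lower bound of Hu, Huang, Li and Xu [19]: there are many distant groups, and a few of them are served from afar by centers that encode signs. We add two ingredients. Each public point carries a label of $\Theta(\log N)$ bits. Private points then make a chosen test of these labels determine the optimal solution. Notation in this subsection is local to it.

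**Parameters.** Let $L=\lfloor\frac12\log_2N\rfloor$, which is large when $\epsilon_0$ is small. Let $c_2=6\cdot2^\rho\lceil2^{\rho+3}\rceil$, and assume $\epsilon_0\le1/(12c_2)$. Set
$$J=1\ \text{ if }\rho\le2,\qquad J=\big\lfloor\min\{(k+1)/2,\ (12c_2\epsilon)^{-\rho}\}\big\rfloor\ \text{ if }\rho>2.$$
Let $T\ge1$ be the largest power of two such that
$$c_2\,\epsilon\,J^{1/\rho}\sqrt T\le1/12.\tag{6}$$
Then $JT=\Theta(\epsilon^{-2}J^{1-2/\rho})=\Theta(\Phi)$. Let $H$ be a $T\times T$ Hadamard matrix with entries $\pm1$, and put
$$g=\Big\lfloor\frac{k}{2J-1}\Big\rfloor,\qquad P=JTL,\qquad P'=\lceil2^{\rho+3}\rceil P,$$
$$R=(4J)^{1/\rho},\qquad\theta=(R+1)^\rho-R^\rho,\qquad\lambda=2JP'.$$
Note that $k/4\le gJ\le k$. Since $R>1$ and $(R+1)^\rho\le2^{\rho+2}J$, we have
$$P'R^\rho=2\lambda,\qquad JP'+P(R+1)^\rho\le\lambda,\qquad\theta TL\le P'-2,\qquad\theta\ge J^{1-1/\rho}.\tag{7}$$

**The metric.** There are $k-g(2J-1)$ isolated points and $gJ$ groups. The groups are divided into $J$ classes of $g$ groups each. A group consists of $J+1$ blocks, namely one *core* and $J$ *sites*.

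* The core contains a *hub*. It also contains a *data point* $(j,t,i,x)$ for every $j\in[J]$, $t\in[T]$, $i\in[L]$ and label $x\in\{\pm1\}^L$.
* For every type $(q,\ell)\in[T]\times[L]$, each site contains $P'$ *probes* of that type. It also contains a *candidate* $(q,\ell,y)$ for every $y\in\{\pm1\}^L$.

Distances are defined as follows.

* Inside a block, the distance is $1$ between the hub and a data point, and between a probe and a candidate of the same type. All other distances inside a block are $2$.
* Points in different blocks of one group are at distance $R+1$, with one exception. Candidate $(q,\ell,y)$ of site $j$ is at distance $R$ from data point $(j,t,i,x)$ when $y_iH_{qt}x_\ell=1$.
* All remaining distances are $2\lambda$.

Distances inside a block lie in $[1,2]$. Those between blocks of one group lie in $[R,R+1]$, with $R>1$. Also $R+1\le2\lambda$. These ranges imply the triangle inequality.

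A group has $1+2P2^L+PP'$ points, and $P\le k\epsilon^{-2}L$. The total number of points is thus
$$O\big(k^2\epsilon^{-2}L\sqrt N+k^3\epsilon^{-4}L^2\big)=O(N^{0.9}\log N).$$
This is at most $N$ when $\epsilon_0$ is small.

**The inputs.** Two users $u$ and $v$ are joined by a private edge, and $d=1$. Let $a$ be an array of signs $a_{\gamma,j,t,i,\ell}$, where $\gamma$ ranges over the groups. Its number of entries is
$$K=gJ\cdot JTL^2=\Omega(k\Phi\log^2N).$$
The public set $S_v^P$ contains the isolated points. For every group $\gamma$ and triple $(j,t,i)$, it also contains the data point with label $(a_{\gamma,j,t,i,\ell})_{\ell\in[L]}$.

A *query* is a triple $(\pi,q,\ell)\in[J]\times[T]\times[L]$. The groups of class $\pi$ are called *active*. The private set $S_u^V$ consists of the probes of type $(q,\ell)$ in all sites of all active groups. The other item sets are empty, so $u$ sees $U=S_v^P\cup S_u^V$.

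Define
$$\hat a_{\gamma,j,q,i,\ell}=\sum_tH_{qt}\,a_{\gamma,j,t,i,\ell}.$$
Fix a query. We abbreviate this quantity to $\hat a_{\gamma ji}$, with $\gamma$ ranging over the active groups.

Suppose an active group $\gamma$ is served by one candidate $(q,\ell,y_{\gamma j})$ in each site $j$. Every probe then pays $1$, and every data point pays $R^\rho$ or $(R+1)^\rho$. The group costs
$$F_\gamma(y)=JP'+\frac P2\big(R^\rho+(R+1)^\rho\big)-\frac\theta2\sum_{j,i}y_{\gamma ji}\,\hat a_{\gamma ji}.$$
By (7), $F_\gamma(y)\le\lambda$ for every $y$.

From an arbitrary solution $C$ we read off signs $y(C)$. Suppose $C$ has exactly one point in site $j$ of an active group $\gamma$, and that point is a candidate of type $(q,\ell)$. Then $y_{\gamma j}$ is its sign vector. Otherwise $y_{\gamma j}$ is the all-ones vector. This rule does not use $a$.

**Lemma 8.** *If $C$ is a $(1+\epsilon)$-approximate solution for $U$ and $y=y(C)$, then*
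$$\sum_{\gamma,j,i}y_{\gamma ji}\,\hat a_{\gamma ji}\ \ge\ \sum_{\gamma,j,i}|\hat a_{\gamma ji}|-\frac{gJL\sqrt T}{12}.$$

*Proof.* Let $n_\gamma$ be the number of centers in group $\gamma$, and let $\mathrm{cost}_\gamma$ be the cost of the points of $U$ in that group. We charge $\lambda$ per center.

*Inactive groups.* We claim that $\mathrm{cost}_\gamma+\lambda(n_\gamma-1)\ge P$. If $n_\gamma=0$, the cost is at least $2\lambda\ge\lambda+P$. If $n_\gamma\ge2$, the claim follows from $\lambda\ge P$. If $n_\gamma=1$, then either all $P$ points pay at least $1$, or the center is one of them and the others pay at least $2(P-1)\ge P$ in total.

*Isolated points.* An isolated point with $n'\in\{0,1\}$ centers on it has cost at least $\lambda(1-n')$.

*Active groups.* We claim that $\mathrm{cost}_\gamma+\lambda(n_\gamma-J)\ge F_\gamma(y)$. There are three cases.

1. Exactly $e\ge1$ sites have no center. Their probes pay at least $eP'R^\rho=2e\lambda$, and $n_\gamma-J\ge-e$. So the left side is at least $\lambda\ge F_\gamma(y)$.
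2. Every site has a center and $n_\gamma>J$. The left side is again at least $\lambda$.
3. Every site has exactly one center and the core has none. For each $j$, consider the probes of site $j$ together with the $TL$ data points whose first index is $j$. If the center of the site is a candidate of type $(q,\ell)$, these points pay exactly their share of $F_\gamma(y)$. Otherwise they pay at least $2(P'-1)+TLR^\rho$. By (7), this is at least $P'+TL(R+1)^\rho$, which bounds their share.

Now add all these inequalities. The multiples of $\lambda$ sum to $\lambda(|C|-k)\le0$, because $gJ+g(J-1)+(k-g(2J-1))=k$. Hence
$$\mathrm{cost}(U,C)\ge g(J-1)P+\sum_{\gamma\text{ active}}F_\gamma(y).$$

On the other hand, we may open the isolated points, the hubs of the inactive groups, and the candidates with signs $y^*=\mathrm{sign}(\hat a)$, breaking ties arbitrarily. This uses $k$ centers, so
$$\mathrm{opt}(U)\le g(J-1)P+\sum_{\gamma\text{ active}}F_\gamma(y^*)\le3gJP'.$$
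Subtracting, and using $(1+\epsilon)^\rho-1\le2^\rho\epsilon$, we obtain
$$\frac\theta2\sum_{\gamma,j,i}\big(|\hat a_{\gamma ji}|-y_{\gamma ji}\hat a_{\gamma ji}\big)\le\mathrm{cost}(U,C)-\mathrm{opt}(U)\le3\cdot2^\rho\epsilon\,gJP'.$$
By (7), the sum is at most $c_2\epsilon J^{1/\rho}T\cdot gJL$. The lemma now follows from (6). ∎

*Proof of Theorem 2.* Suppose every message has at most $B$ bits. Fix $a$ and a query, and let $y$ be read from the output of $u$. The sum $\sum y\hat a$ is always at least $-\sum|\hat a|$, and Lemma 8 applies with probability at least $2/3$. So its expectation over the coins is at least
$$\tfrac13\sum|\hat a|-gJL\sqrt T/12.$$

Now choose $a$ uniformly at random. Each entry of $\hat a$ is a sum of $T$ independent signs. It has second moment $T$ and fourth moment at most $3T^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{T/3}\ge\sqrt T/2$. A query involves $gJL$ entries, so $\mathbb E\sum y\hat a\ge gJL\sqrt T/12$.

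Every entry of $\hat a$ belongs to exactly one query. Collect the signs from all queries in one vector $Y\in\{\pm1\}^K$. Then
$$\mathbb E\langle Y,\hat a\rangle\ge K\sqrt T/12.$$
Fix all coins so that this inequality holds over the choice of $a$ alone.

The messages do not depend on the query, because the query is private. So $Y$ is a function of $(\sigma_u,\sigma_v)$ and takes at most $2^{2B+2}$ values. The map $a\mapsto\hat a$ is $\sqrt T$ times an orthogonal map. For each fixed value of $Y$, the quantity $\langle Y,\hat a\rangle$ is therefore a linear form in $a$ whose coefficient vector has Euclidean norm $\sqrt{TK}$.

For uniform signs, the expected maximum of $t$ such forms is at most $\sqrt{2TK\ln t}$, by the sub-Gaussian maximal inequality. Hence
$$K\sqrt T/12\le\sqrt{2TK(2B+2)\ln2}.$$
It follows that $B\ge K/400-1=\Omega(k\Phi\log^2N)$. ∎

## 4 RELATED WORK

**Public-private models and distributed clustering.** The public-private graph model is due to Chierichetti et al. [7]. The on-device model, the clustering problem in it, and the plan of sending sketches for radii $d-1$ and $d$ come from [14]. The algorithm there uses the mapping coresets of Bateni et al. [4], which are designed for disjoint sets. Distributed coreset constructions such as [2, 13] also start from partitioned data. Gandikota et al. [16] allow replicated points, but the replication is chosen by the algorithm designer.

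**Coresets.** Sensitivity sampling was developed by Langberg and Schulman [21] and by Feldman and Langberg [15]; see also [3, 9]. The fact that sensitivities fall as points are added is used for streams in [5]. For a single set, coresets of size $k\Phi\log N$, up to polylogarithmic factors, follow from [12, 15, 19]. The expression $\Phi$ for $\rho>2$ was identified by Hu et al. [19]. Our contribution in Theorem 1 is to reach this size, without further logarithmic factors, for summaries that can be combined under arbitrary overlaps.

**Borrowed techniques.** Subtracting the cost of a representative, and treating far and near points separately, as in (5), follows [3, 12, 15]. The radii and their greedy selection are from [23]. The link between the sum of the radii and the optimal cost is from Bădoiu et al. [1]. Sampling with common random values goes back to Brewer et al. [6]. Taking the maximum of several rates appears in the work of Cohen, Kaplan and Sen [10] and of Cohen [8].

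**Lower bounds.** Cohen-Addad et al. [11] showed that coresets in finite metrics need $\Omega(k\epsilon^{-2}\log N)$ points, and they used Hadamard queries in their Euclidean bound. Building on [20], Hu et al. [19] proved a bound of $k\Phi D$ points, up to polylogarithmic factors, for sufficiently large doubling dimension $D$. These results concern weighted point sets that preserve the cost of every solution. Theorem 2 allows any encoding and requires only one good solution. It also shows that the $\log N$ bits spent on naming each point are necessary.

Bit lower bounds for Euclidean cost sketches were given by Zhu et al. [24]. Liberty et al. [22] proved a result in the same spirit as ours, that sampling is essentially optimal in bits for itemset frequencies.

## 5 CONCLUSIONS

For every fixed finite $\rho$, a device can cluster its private view of the network almost as well as an offline algorithm, however many private contacts it has. For small $\epsilon$ and $N\ge(k/\epsilon)^5$, the message size needed for ratio $1+\epsilon$ is $\Theta(k\Phi\log^2N)$ bits, whether or not the sets overlap.

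Our accuracy guarantee assumes that the private data is independent of the coins of the central machine. It remains open what is possible when the private data is chosen after seeing the messages, and what the optimal message size is for large constant ratios.
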